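# Attention-based Client Selection Permanently Abandons Clients in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedACS lets two clients collaborate when the cosine similarity of their models exceeds a quantile of all pairwise similarities. This fixes the total amount of collaboration but not who receives it. We ask how many clients are left with no collaborator, and whether they ever recover. We answer both questions for $n$ exchangeable clients estimating Gaussian means in dimension $d$, when their models share a large common component. A client that is isolated for a bounded number of consecutive rounds stays isolated forever. For $d=n^{\alpha}$ with $0<\alpha<2$, we find the exact exponent of the number of abandoned clients after each fixed number of rounds. The exponent does not depend on the quantile, and for small steps and many rounds it approaches that of $n^{2/3}d^{1/6}$. For $d\ge n^2\log n$, a constant fraction of the clients is abandoned after two rounds. The first graph isolates nobody, so the effect comes from recomputing similarities on averaged models. A minimum neighborhood size removes it.

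## 1 Introduction

Personalized federated learning (PFL) gives every client its own model while letting it benefit from other clients' data. Many methods decide who should help whom by comparing model parameters (Huang et al., 2021; Ye et al., 2023). FedACS, due to Chen, Li and Shen (2023), adds a selection rule. In each round the server computes all cosine similarities, keeps those above their $p$-quantile, and averages each model with its retained neighbors.

However, one quantile is shared by the whole population, so clients compete for a fixed budget of edges. They compete with models that were produced by earlier selections. The convergence theorem of Chen et al. treats the server update as a gradient step on a smooth regularizer, and the threshold plays no part in it. This leaves a basic question open: **how many clients does the rule leave alone, and are they ever selected again?**

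In this paper, we answer the question for the actual update, with its cosine weights and its moving threshold, in a hierarchical Gaussian model. The population has no clusters, no adversaries and no imbalance in sample size. Table 1 summarizes the counts. They hold for every fixed $p\in(0,1)$, even if the server keeps 99% of all pairs.

**Table 1.** Number of isolated clients, up to factors $n^{o(1)}$ in the first two columns. The last row gives the limiting exponent.

| Graph | $d=n^\alpha$, $\alpha<4/3$ | $d=n^\alpha$, $4/3<\alpha<2$ | $d\ge n^2\log n$ |
|---|---|---|---|
| After one round | $0$ | $0$ | $0$ |
| After two rounds | $0$ | $d^{3/2}/n^2$ | $\Theta(n)$ |
| Many rounds, small steps | $n^{2/3}d^{1/6}$ | $n^{2/3}d^{1/6}$ | $\Theta(n)$ |

Every graph depends on the same data through all earlier graphs, so no round offers fresh randomness. We handle this by showing that the relevant neighborhoods stay close to a fixed one-parameter family of sets. Permanence follows from a separate inequality that holds for arbitrary sequences of graphs. We also show that an abandoned client loses the entire benefit of federation, and we give a repair.

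## 2 Client Selection by a Global Quantile

### 2.1 Formulation

Fix $\kappa\in[0,1)$ and a population mean $\theta\in\mathbb R^d$. Independently for $i=1,\dots,n$, client $i$ has a parameter and a local sample mean
$$\theta_i\sim N(\theta,\kappa I/d),\qquad x_i\mid\theta_i\sim N(\theta_i,(1-\kappa)I/d).$$
Its training loss is $F_i(w)=\frac12\|w-x_i\|^2$. The deviations $z_i=x_i-\theta$ are independent $N(0,I/d)$ vectors.

All clients start from the same deterministic $w^0$ and take part in every round. Let $s_{ij}^k$ be the cosine similarity of $w_i^k$ and $w_j^k$. Thresholding at the $p$-quantile keeps the $m$ most similar unordered pairs, where $m$ depends only on $n$, $p$ and the quantile convention, and $2m/n^2\to1-p$. We take this as the definition of the graph $G^k$, with ties broken arbitrarily.

Let $N_i^k$ consist of $i$ and its neighbors, and let $D_i^k=|N_i^k|$. With step size $\beta\in(0,1)$ and $\gamma=1-\beta$, FedACS is
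$$P^k_{ij}=\frac{s^k_{ij}\mathbf 1\{j\in N_i^k\}}{\sum_{l\in N_i^k}s^k_{il}},\qquad u_i^{k+1}=\sum_jP^k_{ij}w_j^k,\qquad w_i^{k+1}=\gamma u_i^{k+1}+\beta x_i. \tag{1}$$
The last equation is one gradient step on $F_i$. The graph $G^0$ has no effect, because the initial models coincide.

### 2.2 The feedback mechanism

We first describe informally what the proofs show. Measure how much farther from the center a model lies than a typical model, in units of $\sqrt{\log n/d}$ times the typical distance.

A client with excess $h>0$ has about $n^{1-h^2/3}$ neighbors. These neighbors are selected partly because their deviations point in the same direction as its own. Averaging with them therefore pushes it farther out: an initial excess $\xi>0$ evolves as $h\mapsto\xi+\frac{2\gamma}{3}h$.

A second effect appears when the degree $D$ falls below about $\sqrt d$. The variance $1/D$ of the neighborhood average then exceeds the spread of the pairwise distances, and the client typically loses all remaining neighbors at once.

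### 2.3 Relation to earlier analyses

Marienwald et al. (2021) and Blanchard et al. (2024) analyze high-dimensional mean estimation by selecting neighbors and averaging once. Radovanović et al. (2010) identified *hubness*, the tendency of central points to be close to many others. Hubness explains the unequal degrees in $G^1$. It isolates nobody there, since every degree is at least $n^{2/3-o(1)}$.

Update (1) combines the bounded-confidence averaging of Hegselmann and Krause (2002) with the anchoring of Friedkin and Johnsen (1990). El Hanjri et al. (2026) apply fixed-threshold bounded-confidence dynamics to federated models and note that atypical clients remain isolated. Yin et al. (2026) show that collaboration matrices can degenerate toward consensus or spontaneous clusters.

The closest permanence result we know is by Sinha and Chatterjee (2026). They prove that clustered federated learning with two groups can starve a *cluster model* forever from an unfavorable initialization. Our results concern *clients* in a single population, hold with probability tending to one, and determine how many are affected. We know of no earlier count of this kind.

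### 2.4 Isolation analysis of FedACS

We fix $p,\beta,\kappa$ and let $n\to\infty$. The quantities $d,\theta,w^0$ may depend on $n$.

**Definition 1.** Client $i$ is *isolated* in $G^k$ if $N_i^k=\{i\}$. It is *abandoned from round $k$* if it is isolated in $G^{k'}$ for every $k'\ge k$.

**Assumption 1.** We have $d/\log n\to\infty$. The common component $\bar w^k=\theta+\gamma^k(w^0-\theta)$ satisfies $\inf_{k\ge1}\|\bar w^k\|\to\infty$, at any rate.

The second condition makes all cosine similarities close to one. It holds, for example, if $w^0=0$ and $\|\theta\|\to\infty$.

**Theorem 1.** *Under Assumption 1, let $T=\lceil\beta^{-1}\log(9/\beta^2)\rceil$. With probability $1-o(1)$, for all $k\ge1$ simultaneously, every client isolated in $G^k,\dots,G^{k+T-1}$ is abandoned from round $k$.*

For $0<\alpha<2$, define
$$\rho=\frac{2\gamma}3,\qquad a_k=\sum_{j=0}^{k-1}\rho^j,\qquad t_k=\frac{\sqrt{3(1-\alpha/2)}}{a_k},\qquad b_k=\min\Big\{t_{k-1},\frac{\sqrt3}{a_k}\Big\},$$
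with $t_0=\infty$.

**Theorem 2.** *Under Assumption 1, let $d=n^{\alpha+o(1)}$ with $0<\alpha<2$, and fix $k\ge1$. With probability $1-o(1)$, every client isolated in $G^k$ is abandoned from round $k$. The number of these clients is*
$$n^{1-b_k^2+o(1)}\quad\text{if }b_k<1,\qquad\qquad 0\quad\text{if }b_k>1.$$

**Remark.** As $k$ grows, the exponent increases to
$$1-\frac{(1+2\beta)^2(2-\alpha)}6. \tag{2}$$
This is positive for every $\alpha$ when $\beta\le(\sqrt3-1)/2$. Chen et al. analyze $K$ rounds with $\beta=1/\sqrt K$. For that schedule, the exponent in the last round tends to $2/3+\alpha/6$ as $K\to\infty$.

**Theorem 3.** *Under Assumption 1, let $d\ge n^2\log n$. There is $c=c(p,\beta)>0$ such that, with probability $1-o(1)$, no client is isolated in $G^1$ and at least $cn$ clients are abandoned from round $2$.*

All proofs are in Appendix A.

## 3 Consequences for Estimation

We measure error after removing the deterministic transient shared by all clients:
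$$\mathrm{err}_i^k=\|w_i^k-\gamma^k(w^0-\theta)-\theta_i\|^2.$$
Local training has risk $1-\kappa$. The Bayes estimator, which is told $\theta$, has risk $\kappa(1-\kappa)$.

**Proposition 1.** *Under Assumption 1, the following hold with probability $1-o(1)$.*

1. *Every abandoned client has $\lim_k\mathrm{err}_i^k=1-\kappa+o(1)$.*
2. *In the setting of Theorem 2, all but $o(n)$ clients have $\mathrm{err}_i^k=\kappa(1-\kappa)+(\beta-\kappa)^2+o(1)$.*
3. *Suppose that the server enlarges every $N_i^k$ to at least $\ell$ members, by any rule and not necessarily symmetrically. Then for all $i$ and all $k\ge1$,*
$$\mathrm{err}_i^k\le\kappa(1-\kappa)+\big(|\beta-\kappa|+\ell^{-1/2}\big)^2+o(1).$$

With $\beta=\kappa>0$, FedACS is thus asymptotically Bayes optimal for the clients in part 2. Abandoned clients end up worse by a factor $1/\kappa$. Any floor $\ell\to\infty$ restores the Bayes risk for every client. Taking the quantile separately in each row of the similarity matrix is one way to obtain such a floor.

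## 4 Conclusion

A global similarity quantile turns small differences between exchangeable clients into permanent exclusion. We determined how many clients it excludes and showed that a minimum neighborhood size prevents the loss.

The results are asymptotic. They cover quadratic losses, a constant step size and full participation. For $d=n^\alpha$, our upper bound holds for each fixed number of rounds, so over an infinite run we have proved (2) only as a lower bound on the exponent. Theorems 1 and 3 hold over the infinite run.

## References

- G. Blanchard, J.-B. Fermanian, H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038, 2024.
- Z. Chen, J. Li, C. Shen. Personalized federated learning with attention-based client selection. arXiv:2312.15148, 2023.
- A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
- M. El Hanjri, A. Abouaomar, H. Tembine, A. Kobbane. Opinion dynamics-based coalition formation for federated learning in heterogeneous IoT systems. arXiv:2609.19695, 2026.
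- N. Friedkin, E. Johnsen. Social influence and opinions. *Journal of Mathematical Sociology*, 1990.
- R. Hegselmann, U. Krause. Opinion dynamics and bounded confidence: models, analysis and simulation. *JASSS*, 2002.
- Y. Huang et al. Personalized cross-silo federated learning on non-IID data. *AAAI*, 2021.
- H. Marienwald, J.-B. Fermanian, G. Blanchard. High-dimensional multi-task averaging and application to kernel mean embedding. *AISTATS*, 2021.
- M. Radovanović, A. Nanopoulos, M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *JMLR*, 2010.
- P. Sinha, S. Chatterjee. The dynamics of collapse and recovery in clustered federated learning. arXiv:2610.28565, 2026.
- R. Ye, Z. Ni, F. Wu, S. Chen, Y. Wang. Personalized federated learning with inferred collaboration graphs. *ICML*, 2023.
- Yin, Wu, Yang, Jiang, Zhang, Zhang. pFedCCG, 2026. Cited as described in arXiv:2612.30702.

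## Appendix A: Missing Proofs

### A.1 Preliminaries

For a matrix $R$, we write $R_i$ for its $i$th row. The vector $e_i$ is the $i$th coordinate vector, and $h_+=\max\{h,0\}$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over the clients concerned, and $n$ is large.

Put $\eta=\sqrt{\log n/d}$ and $E_{ij}=\langle z_i,z_j\rangle-\mathbf 1\{i=j\}$. By Gaussian and chi-square tail bounds, with probability $1-o(1)$,
$$\max_{i,j}|E_{ij}|=O(\eta),\qquad\max_i\|\Pi z_i\|=O(\eta), \tag{3}$$
where $\Pi$ projects onto the span of $\theta$ and $w^0$. We work on this event.

By (1), $w_i^k=\bar w^k+\beta y_i^k$ with $y_i^k=\sum_jA_{ij}^kz_j$, where
$$A^k=I+R^k,\qquad R^1=0,\qquad R^{k+1}=\gamma P^k(I+R^k). \tag{4}$$
Inductively, $R^k$ is nonnegative and the row sums of $A^k$ are at most $1/\beta$. Indeed, these properties give $\|y_i^k\|=O(1)$, so $s_{ij}^k=1-o(1)$ and $P^k$ is stochastic. They also give, uniformly in $k$,
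$$P_{ij}=\frac{1+o(1)}{D_i}\quad(j\in N_i),\qquad P_{il}\le P_{ii}\quad(\text{all }l). \tag{5}$$

We omit the superscript $k$ when it is clear. Let $r=\|\bar w^k\|/\beta$ and $\Delta_{ij}=(r^2+1)(1-s_{ij})$. The edges of $G^k$ are the $m$ pairs with smallest $\Delta_{ij}$. We call the $m$th smallest value the *cutoff*.

**Lemma 1.** *Let $Q_{ij}=(R_{ii}-R_{ij})+(R_{jj}-R_{ji})$. Uniformly in $k\ge1$ and $i\ne j$,*
$$\Delta_{ij}=1+Q_{ij}+\tfrac12\|R_i-R_j\|^2+\tfrac12(A_i-A_j)E(A_i-A_j)^\top+o(\eta+\|R_i\|_\infty+\|R_j\|_\infty).$$
*The term containing $E$ is $O(\eta)$. In particular, $2\Delta_{ij}=\|A_i-A_j\|^2+o(1)$.*

*Proof.* Write $\|w_i/\beta\|^2=r^2+1+\nu_i$. By (3), $\nu_i=O(\|R_i\|_\infty+r\eta)$. The identity
$$1-s_{ij}=\frac{\|w_i-w_j\|^2-(\|w_i\|-\|w_j\|)^2}{2\|w_i\|\|w_j\|}$$
gives
$$\Delta_{ij}=\Big[\tfrac12\|y_i-y_j\|^2-O\Big(\frac{\nu_i^2+\nu_j^2}{r^2}\Big)\Big]\Big(1+\frac{\nu_i}{r^2+1}\Big)^{-1/2}\Big(1+\frac{\nu_j}{r^2+1}\Big)^{-1/2}. \tag{6}$$
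Since $r\to\infty$, both $\nu_i/r^2$ and $\nu_i^2/r^2$ are $o(\eta+\|R_i\|_\infty)$. It remains to expand $\|y_i-y_j\|^2=(A_i-A_j)(I+E)(A_i-A_j)^\top$. ∎

### A.2 Proof of Theorem 1

**Lemma 2.** *Take any sequence of $t\ge1$ graphs on the clients. Starting from $B=I$ and $S=1$, apply*
$$B\leftarrow I+\gamma MB,\qquad S\leftarrow1+\gamma S$$
*for each graph in turn, where $M$ averages uniformly over its closed neighborhoods. At the end:*

*(a) Every edge $\{l,j\}$ of the last graph has $\|B_l-B_j\|^2\le S^2+1-2\gamma$.*

*(b) If $i$ is isolated in all $t$ graphs, then $\|B_i-B_j\|^2\ge S^2+1$ for every $j\ne i$.*

*Proof.* At every stage $B$ is nonnegative, its diagonal entries are at least $1$, and its row sums equal $S$. In case (b), $B_i=Se_i$ and $B_{ji}=0$ for $j\ne i$, which proves the bound.

For (a), we maintain the following invariant. For every column $c$ there is $\sigma\in[0,(S-1)/2]$ such that
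$$B_{cc}\le S-\sigma,\qquad B_{lc}\le\sigma\quad(l\ne c).$$
Initially $\sigma=0$ works. Let $U=MB$, and mark updated quantities by $+$. Whenever $M_{lc}\le\frac12$, the invariant gives
$$U_{lc}\le M_{lc}S+(1-2M_{lc})\sigma\le\frac{S-1}2+M_{lc}\le\frac S2. \tag{7}$$
If $c$ is isolated, the invariant persists with $\sigma^+=\gamma\sigma$. Otherwise $M_{lc}\le\frac12$ for all $l$, and by (7) it persists with $\sigma^+=\gamma S/2=(S^+-1)/2$.

Now let $\{l,j\}$ be an edge in the current step. Then (7) applies to all of row $l$, so $\|U_l\|^2\le S^2/2$ and $U_{ll}\le(S-1)/2+1/D_l$. Hence
$$\|B_l^+\|^2=1+2\gamma U_{ll}+\gamma^2\|U_l\|^2\le\frac{(S^+)^2+1}2-\gamma+\frac{2\gamma}{D_l}.$$
The same holds for $j$. Moreover,
$$\langle B_l^+,B_j^+\rangle\ge B_{lj}^+B_{jj}^++B_{ll}^+B_{jl}^+\ge\frac\gamma{D_l}+\frac\gamma{D_j}.$$
Combining these three inequalities proves (a). ∎

**Lemma 3.** *Let $1\le k_0<k$. Suppose that $i$ is isolated in $G^{k_0},\dots,G^{k-1}$ and that $\gamma^{k-k_0}\max_l\|R_l^{k_0}\|\le\beta\gamma/9$. Then $i$ is abandoned from round $k_0$.*

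*Proof.* Apply Lemma 2 to $G^{k_0},\dots,G^{k-1}$. In each step,
$$A^+-B^+=\gamma P(A-B)+\gamma(P-M)B.$$
By (5), the rows of the last term have norm $o(1)$, uniformly in time. Summing the geometric series gives $\max_l\|A_l^k-B_l\|\le\beta\gamma/9+o(1)$.

All rows of $A^k$ and $B$ have norm at most $1/\beta$. Lemma 1 therefore gives
$$\big|2\Delta^k_{lj}-\|B_l-B_j\|^2\big|\le8\gamma/9+o(1)<\gamma$$
for every pair. The two bounds in Lemma 2 differ by $2\gamma$. So at time $k$, all $m$ edges of $G^{k-1}$ are strictly more similar than any pair containing $i$, and $i$ is isolated in $G^k$. The hypothesis now holds for $k+1$, and induction finishes the proof. ∎

Since $\|R_l^{k_0}\|\le\gamma/\beta$ and $\gamma^T\le\beta^2/9$, Theorem 1 follows. The argument used no property of the data other than (3). ∎

### A.3 Counting estimates

Define
$$\xi_i=\frac{E_{ii}}{2\eta},\qquad g_{ij}=\frac{E_{ij}}\eta,\qquad H_i(h)=\{j\ne i:g_{ij}-\xi_j\ge h\},\qquad\psi(h)=1-\frac{h_+^2}3.$$
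These sets depend only on the data, not on the algorithm.

**Lemma 4.** *For fixed $\epsilon,\zeta>0$ and $x\in[0,1)$, the following hold with probability $1-o(1)$.*

*(a) We have $\max_i|\xi_i|\le1+o(1)$ and $\#\{i:\xi_i\ge x\}=n^{1-x^2+o(1)}$. All but $o(n^2)$ pairs have $\xi_i,\xi_j,g_{ij}=o(1)$.*

*(b) For all $i$ and $h$, $|H_i(h)|\le n^{\psi(h)_++o(1)}$.*

*(c) For all $i$ and $h\le\sqrt3-\epsilon$, at least $n^{\psi(h)-o(1)}$ members $j$ of $H_i(h)$ have $\xi_j\le0$. For every $l\ne i$, at most $n^{\psi(h)-c}$ members have $(\xi_j,g_{ij},g_{lj})$ farther than $\zeta$ from $(-h_+/3,\,2h_+/3,\,0)$, where $c=c(\epsilon,\zeta)>0$.*

*(d) All but a vanishing fraction of the clients with $\xi_i\ge x$ have $H_i(\sqrt3+\epsilon)=\emptyset$.*

*Proof.* We use the moderate deviation theorem (Dembo and Zeitouni, 1998, Theorem 3.7.1). Let $Y_1,Y_2,\dots$ be i.i.d. and centered, with variance $\sigma^2$ and a finite moment generating function near zero. If $1\ll L\ll d$, then $(dL)^{-1/2}\sum_{s\le d}Y_s$ satisfies a large deviation principle with speed $L$ and rate $y^2/(2\sigma^2)$.

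Condition on $z_i,z_l$ with Gram matrix $I+O(\eta)$. The triples $(\xi_j,g_{ij},g_{lj})$ for $j\notin\{i,l\}$ are then i.i.d. Split $z_j$ into its projection on the span of $z_i,z_l$ and the independent remainder.

The projection determines $(g_{ij},g_{lj})$, which is centered Gaussian with covariance $(I+O(\eta))/\log n$. Its contribution to $\xi_j$ exceeds a fixed positive constant with probability $n^{-\omega(1)}$. The theorem applies to the remainder with $L=\log n$ and $\sigma^2=1/2$. Thus, uniformly in the conditioning, the triple satisfies a large deviation principle with speed $\log n$ and rate
$$\mathcal I(\xi,g,g')=\xi^2+g^2/2+g'^2/2.$$

Chernoff bounds and a union bound over $(i,l)$ turn this into counts. A fixed closed set contains at most $n^{(1-\inf\mathcal I)_++o(1)}$ triples. A fixed open set with $\inf\mathcal I<1$ contains at least $n^{1-\inf\mathcal I-o(1)}$.

On the half-space $g-\xi\ge h$, the rate is minimized at $(-h_+/3,2h_+/3,0)$, with value $h_+^2/3$. At distance at least $\zeta$ from this point within the half-space, it is larger by at least $\zeta^2/2$. This proves (b) and (c) for fixed $h$. A finite grid and the monotonicity of $H_i(h)$ give uniformity in $h$. For $h\le0$, the upper bounds follow by counting over all $j$.

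Part (a) follows from the marginal tails, by Chernoff, union and Markov bounds. For (d), given $z_i$ with $E_{ii}=O(\eta)$, the set $H_i(\sqrt3+\epsilon)$ is nonempty with probability at most $n^{\psi(\sqrt3+\epsilon)+o(1)}$. The exponent is negative, so Markov's inequality and (a) give the claim. ∎

A diagonal argument lets us use all rational values of the constants on one sequence of events of probability $1-o(1)$. We work on these events from now on.

### A.4 Proof of Theorem 2

Here $\eta=n^{-\alpha/2+o(1)}$. Put
$$\mu_i^k=\eta+\|R_i^k\|^2,\qquad h_i^k=\xi_i+(a_k-1)(\xi_i)_+.$$
Then $h_i^k\ge\xi_i$ and $h_i^{k+1}=\xi_i+\rho(h_i^k)_+$. At time $k$, call client $i$

- *light* if $\mu_i\le C\eta$;
- *flat* if $\|R_i\|_\infty=o(\eta)$;
- *regular* if $\xi_i\le b_k-\epsilon$.

Statements about light or regular clients are meant for each fixed $C$ or $\epsilon>0$. Flat clients are light, because row sums are bounded.

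**Lemma 5.** *For each fixed $k\ge1$:*

*(A) For all $i,l$, we have $\|R_i\|_\infty=O(\mu_i)$ and $R_{il}-R_{ii}\le O(\eta)+o(\mu_i)$.*

*(B) For light $i$ and all $l$, we have $R_{il}-R_{ii}\le o(\eta)$ and*
$$(R_iE)_l=\eta(h_i-\xi_i)\mathbf 1\{l=i\}+o(\eta).$$

*(C) Clients with $\xi_i\le t_{k-1}-\epsilon$ are flat.*

*Proof.* All claims hold at $k=1$, where $R=0$ and $h_i=\xi_i$. Assume them at time $k$, and mark time $k+1$ by $+$.

**Step 1: the cutoff.** For distinct light $i,j$, (A) and (B) give
$$A_iEA_i^\top=2\eta h_i+o(\eta),\qquad A_iEA_j^\top=\eta g_{ij}+o(\eta),\qquad Q_{ij}\ge-o(\eta).$$
Here $R_iER_j^\top=O(\eta)R_{ji}+o(\eta)=o(\eta)$, and likewise when $j=i$. By Lemma 1,
$$\Delta_{ij}\ge1+\eta(h_i+h_j-g_{ij})-o(\eta), \tag{8}$$
with equality up to $o(\eta)$ if both clients are flat.

By (C) and Lemma 4(a), all but $o(n^2)$ pairs have $\Delta_{ij}=1+o(\eta)$. Since $0<p<1$, the cutoff is $1+o(\eta)$.

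**Step 2: edges join comparable clients.** For any edge $\{i,j\}$, Lemma 1 and (A) give
$$(R_{ii}-R_{ij})+(R_{jj}-R_{ji})+\tfrac12\|R_i-R_j\|^2\le O(\eta)+o(\mu_i+\mu_j).$$
By (A), each of the three terms is at least $-O(\eta)-o(\mu_i+\mu_j)$. So each is also at most $O(\eta)+o(\mu_i+\mu_j)$. Combining this with $\|R_j\|^2\le2\|R_i\|^2+2\|R_i-R_j\|^2$, we obtain, for $j\in N_i$,
$$\mu_j=O(\mu_i),\qquad\max\big\{\|R_i-R_j\|^2,\ R_{jj}-R_{ji}\big\}\le O(\eta)+o(\mu_i). \tag{9}$$

Write $R_i^+=\gamma(P_i+V_i)$, where $V_i=\sum_jP_{ij}R_j$. Nonnegativity gives $\|R_i^+\|^2\ge\gamma^2(1/D_i+\|V_i\|^2)$. By (9) and convexity, $\|V_i-R_i\|^2\le O(\eta)+o(\mu_i)$. Hence
$$\mu_i+1/D_i=O(\mu_i^+). \tag{10}$$
It follows that $\|R_i^+\|_\infty=O(1/D_i+\mu_i)=O(\mu_i^+)$.

For $j\in N_i$ and any $l$, (A) and (9) give
$$R_{jl}-R_{ji}=(R_{jl}-R_{jj})+(R_{jj}-R_{ji})\le O(\eta)+o(\mu_i).$$
Average over $j$ with weights $P_{ij}$, and use $P_{il}\le P_{ii}$ and (10). This proves (A) at time $k+1$.

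**Step 3: neighborhoods.** By (9), the neighbors of a light client are light. So (8) and Lemma 4(b) give, for light $i$,
$$N_i\setminus\{i\}\subseteq H_i(h_i-o(1)),\qquad D_i\le n^{\psi(h_i)_++o(1)}. \tag{11}$$

Now let $i$ be regular. Then $i$ is flat and $h_i\le\sqrt3-\epsilon$. Every $j$ with $\xi_j\le0$ is flat and has $h_j=\xi_j$. By the equality case of (8), $N_i$ contains every such $j$ in $H_i(h_i+o(1))$. Together with (11) and Lemma 4(c), this gives
$$D_i=n^{\psi(h_i)+o(1)}. \tag{12}$$
The exceptional sets in Lemma 4(c) are smaller than this by a power of $n$. Thus, for each $l\ne i$, all but $o(D_i)$ members $j$ of $N_i$ satisfy
$$\xi_j\le o(1),\qquad g_{ij}=\tfrac23(h_i)_++o(1),\qquad g_{lj}=o(1). \tag{13}$$

These members are flat by (C). The remaining members are light, so their rows of $R$ have entries $O(\eta)$. Therefore
$$\|V_i\|_\infty=o(\eta). \tag{14}$$
By (B), $(V_iE)_l=O(\eta)P_{il}+o(\eta)=o(\eta)$. By (3), (5) and (13),
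$$(P_iE)_l=\tfrac23\eta(h_i)_+\mathbf 1\{l=i\}+o(\eta).$$
Hence $(R_i^+E)_l=\eta(h_i^+-\xi_i)\mathbf 1\{l=i\}+o(\eta)$. Also, (5) and (14) give $R^+_{il}-R^+_{ii}\le o(\eta)$. So the conclusions of (B) hold at time $k+1$ for every client that is regular at time $k$.

**Step 4: closing the induction.** Note that $t_k<b_k$ and $\psi(a_kt_k)=\alpha/2$.

Suppose that $i$ is light at time $k+1$. By (10), it is light at time $k$ and $D_i\ge n^{\alpha/2-o(1)}$. Then (11) forces $\xi_i\le t_k+o(1)$. So $i$ is regular at time $k$, and Step 3 proves (B).

If $\xi_i\le t_k-\epsilon$, then $i$ is regular at time $k$, and (12) gives $1/D_i=o(\eta)$. With (14), this proves (C). ∎

Steps 1–3 are now available at every fixed time. We use them to prove the theorem.

**Permanence.** Suppose that $i$ is isolated in $G^k$. Then $R_i^{k+1}=\gamma(e_i+R_i^k)$. The $\mu_j$ are bounded, so (A) at times $k$ and $k+1$ gives $Q_{ij}^{k+1}\ge\gamma-o(1)$ for all $j\ne i$. By Lemma 1, $\Delta_{ij}^{k+1}\ge1+\gamma-o(1)$, which exceeds the cutoff. Thus $i$ is isolated in $G^{k+1}$. Repeat this $T$ times and apply Theorem 1.

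**Upper bound.** By (12), regular clients are not isolated. So every isolated client has $\xi_i>b_k-\epsilon$. Lemma 4(a) gives the upper bound when $b_k<1$, and shows that no client is isolated when $b_k>1$.

**Lower bound.** Let $b_k<1$. For small $\epsilon>0$, put
$$\mathcal T=\{i:b_k+\epsilon\le\xi_i\le b_k+2\epsilon\},\qquad\mathcal O=\{i:\xi_i>b_k+2\epsilon\}.$$
By Lemma 4(a), $|\mathcal T|=n^{1-(b_k+\epsilon)^2+o(1)}$ and $|\mathcal O|=o(|\mathcal T|)$. It suffices to show that all but a vanishing fraction of $\mathcal T$ is isolated in $G^k$.

*Case 1: $b_k=\sqrt3/a_k<t_{k-1}$.* For small $\epsilon$, the members of $\mathcal T$ are flat at time $k$ and have $h_i\ge\sqrt3+\epsilon$. The claim follows from (11) and Lemma 4(d).

*Case 2: $b_k=t_{k-1}$.* Here $k\ge2$ and $b_k<b_{k-1}$. For small $\epsilon$, every member of
$$\mathcal J=\{j:b_k/2\le\xi_j\le b_k+2\epsilon\}\supseteq\mathcal T$$
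is regular at time $k-1$. Below, $N$, $D$ and $P$ refer to time $k-1$, and $R$ refers to time $k$. For $i\in\mathcal T$, (12) gives $\|R_i\|^2\ge\gamma^2/D_i\gg\eta$.

Take distinct $i\in\mathcal T$ and $j\in\mathcal J$. By (13), all but $o(D_i)$ members $l$ of $N_i$ have $g_{jl}=o(1)$. Again by (13), all but $o(D_j)$ members $l$ of $N_j$ have $g_{jl}\ge b_k/4$. Hence $|N_i\cap N_j|=o(D_i+D_j)$. By (5) and (14),
$$\langle R_i,R_j\rangle=o(1/D_i+1/D_j+\eta).$$
It follows that
$$\|R_i-R_j\|^2=(1-o(1))\big(\|R_i\|^2+\|R_j\|^2\big). \tag{15}$$

Suppose that $i\in\mathcal T$ has a neighbor $j$ in $G^k$. By (9),
$$\|R_i-R_j\|=o(\|R_i\|). \tag{16}$$
So $j$ is not flat, and (C) gives $\xi_j\ge b_k/2$. By (15), $j\notin\mathcal J$. Therefore $j\in\mathcal O$.

No $j$ is adjacent to two members $i,i'$ of $\mathcal T$, since (16) for both would contradict (15) for the pair $i,i'$. So at most $|\mathcal O|=o(|\mathcal T|)$ members of $\mathcal T$ have a neighbor. Letting $\epsilon\to0$ completes the proof. ∎

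### A.5 Proof of Theorem 3

Here $\eta\le1/n$. The symbols $N$, $D$ and $P$ refer to $G^1$, and $\Psi$ is the standard Gaussian upper tail.

**The first graph.** At time $1$, equation (6) gives
$$\Delta_{ij}=1+d^{-1/2}\big(X_i+X_j-Z_{ij}+o(1)\big),$$
where
$$X_i=\frac{\sqrt d}2\Big(E_{ii}-\frac{\nu_i}{r^2+1}\Big),\qquad Z_{ij}=\sqrt d\,E_{ij}.$$
The error term uses $\sqrt d\,\eta^2\to0$. The variable $X_i$ depends only on $z_i$, and its term containing $\nu_i$ tends to zero in probability.

Condition on $z_i,z_j$ with Gram matrix $I+O(\eta)$. The triples $(X_l,Z_{il},Z_{jl})$ for $l\notin\{i,j\}$ are i.i.d. By the decomposition in Lemma 4 and the central limit theorem, their law converges, uniformly in the conditioning, to that of independent centered Gaussians with variances $\frac12,1,1$.

Apply the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound. Simultaneously for all $i\ne j$, the empirical distribution functions over $l$ of
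$$X_l,\qquad Z_{il}-X_l,\qquad Z_{il}+Z_{jl}-2X_l$$
converge uniformly to those of $N(0,\frac12)$, $N(0,\frac32)$ and $N(0,4)$.

So the cutoff is $1+d^{-1/2}(\tau+o(1))$, where $\Psi(\tau/\sqrt2)=p$. With $v_i=X_i-\tau$, we obtain
$$\frac{D_i}n=\Psi\big(\sqrt{2/3}\,v_i\big)+o(1),\qquad\frac{|N_i\cap N_j|}n\le\Psi\Big(\frac{v_i+v_j}2\Big)+o(1). \tag{17}$$

In particular, the cutoff is $1+o(\eta)$. Lemmas 1 and 4(a) give $N_i\supseteq H_i(1+o(1))$. By Lemma 4(c),
$$\min_iD_i\ge n^{2/3-o(1)}. \tag{18}$$
Thus nobody is isolated in $G^1$.

**The second graph.** At time $2$ we have $R=\gamma P$. Choose a constant $v_0$ such that the limiting fraction of clients with $v_i\le v_0$ exceeds $\sqrt{1-p}$. These clients have $D_i=\Omega(n)$ and form more than $m$ pairs. By Lemma 1, the cutoff at time $2$ is at most $1+C_0/n$ for a constant $C_0$.

Fix a large constant $L$. Consider a client $i$ with $v_i\in[L,L+1]$, and any $j\ne i$.

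- If $v_j\ge L-1$, then (17) gives $|N_i\cap N_j|\le D_i/4$. This uses $\Psi(L-1)/\Psi(\sqrt{2/3}\,(L+1))\to0$ as $L\to\infty$.
- If $v_j<L-1$, then (17) gives $D_j\ge4D_i$ for large $L$.

In both cases $|N_i\cap N_j|\le(D_i+D_j)/4$. By (5),
$$\|P_i-P_j\|^2\ge\big(\tfrac12-o(1)\big)\Big(\frac1{D_i}+\frac1{D_j}\Big),$$
and $Q_{ij}\ge0$ at time $2$. Lemma 1 then gives, at time $2$,
$$\Delta_{ij}\ge1+\frac{\gamma^2}{5D_i}-\frac{C_1}n,$$
with $C_1$ independent of $L$.

By (17), we can choose $L$ so large that this exceeds $1+C_0/n$. Then every client with $v_i\in[L,L+1]$ is isolated in $G^2$, and these clients form a positive fraction of the population. By (18), $\max_l\|R_l\|=o(1)$ at time $2$. Lemma 3 with $k_0=2$ and $k=3$ shows that all of them are abandoned from round $2$. ∎

### A.6 Proof of Proposition 1

Gaussian conditioning gives $\theta_i-\theta=\kappa z_i+z_i'$, where the $z_i'\sim N(0,\kappa(1-\kappa)I/d)$ are independent of all the $z_j$. With probability $1-o(1)$, all $\langle z_i',z_j\rangle$ are $O(\eta)$ and all $\|z_i'\|^2$ equal $\kappa(1-\kappa)+O(\eta)$. By (3) and (4), uniformly in $i$ and $k$,
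$$\mathrm{err}_i^k=\kappa(1-\kappa)+\|(\beta-\kappa)e_i+\beta R_i^k\|^2+o(1). \tag{19}$$

For an abandoned client, $\beta R_i^k\to\gamma e_i$, which gives part 1. Part 2 follows from (19), Lemma 5(C) and Lemma 4(a).

For part 3, equations (4), (5) and (19) do not depend on how the neighborhoods are chosen. By (5), $\|P_i^k\|\le(1+o(1))\ell^{-1/2}$, so
$$\max_i\|R_i^{k+1}\|\le\gamma(1+o(1))\ell^{-1/2}+\gamma\max_i\|R_i^k\|.$$
Hence $\beta\|R_i^k\|\le\ell^{-1/2}$ for all $i$ and $k$. The triangle inequality in (19) finishes the proof. ∎
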